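\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage[fleqn]{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\trc}{\mathrm{TR}}
\newcommand{\E}{\mathbb{E}}

\journal{}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Approximate Spectral Decomposition
of Neural Tangent Kernels for Simple ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The neural tangent kernel (NTK) of a 2-layer ReLU network with random
hidden weights is studied. We give a short, self-contained proof of its
approximate spectral decomposition, due to Takeuchi et al.\ (2025),
including the fact that the leading functions are exact eigenfunctions.
We write the kernel as an average of a single ReLU, and we deduce
orthonormality from the eigenfunction property by counting dimensions.
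The proof needs no closed form of the kernel, no spherical harmonics,
and no Gaussian moments beyond the second.
\end{abstract}

\end{frontmatter}

\section{Introduction}

We study the neural tangent kernel (NTK) \citep{Jacot} of a network with
one hidden layer of Rectified Linear Units (ReLU) and no bias terms.
The input is a $d$-dimensional standard Gaussian vector, the hidden
weights are Gaussian and fixed, and only the output layer is trained.
With $\phi(s)=\max\{s,0\}$ and a standard Gaussian row vector $Z$, the
kernel at infinite width is
\[
k(x,y)=\E_Z[\phi(xZ^T)\phi(yZ^T)].
\]

For this network, \cite{TIT23} found an approximate spectral
decomposition of the Fisher information matrix, and \cite{HTT25}
identified the functions represented by its leading vectors.
\cite{TTMMHN25} then obtained the corresponding result for the NTK.
They expanded $k$ as a weighted sum over an explicit orthonormal system
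of $d(d+3)/2$ functions plus an explicit remainder, and they showed by a
separate argument that these functions are eigenfunctions of $k$.
The eigenfunctions can also be obtained from the theory of spherical
harmonics \citep{Bach17,Bietti19,Lobo26}.

In this paper, we prove both theorems of \cite{TTMMHN25} from two
elementary observations. The first is the identity
\begin{equation}\label{product}
\phi(\xi)\phi(\eta)+\phi(-\xi)\phi(-\eta)=\phi(\xi\eta).
\end{equation}
It turns $k$ into the average of one ReLU under a random shift, and the
expansion of $k$ is read off from the density of the shift.
The second is that the eigenfunction property should come first.
It follows from symmetry in a few lines, for every kernel of the form
$|x||y|\psi(xy^T/(|x||y|))$. Applied to $\psi(t)=t^2$, it gives the
orthogonality as well, and the normalizing factor $d+2$ comes from the
dimension $(d-1)(d+2)/2$ of the space of traceless symmetric matrices.

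The theorems are not new, and our contribution is the proof. It consists
of Lemmas~\ref{lem:shift} and~\ref{lem:symmetry} together with
Section~\ref{sec:proof}. In Section~\ref{sec:relation} we compare it
with the known proofs and credit the ideas it borrows.

\section{Preliminaries}

We describe the network in Subsection~\ref{sub:network} and its kernel
in Subsection~\ref{sub:ntk}, in the notation of \cite{TTMMHN25}.

Vectors are rows, $e_1,\ldots,e_d$ is the standard basis of
$\mathbb{R}^d$ ($d\ge1$), $|x|$ is the Euclidean norm, and
$\bar{x}=x/|x|$. We write $I$ for the identity matrix, $\trc$ for the
trace, $p_X$ for the standard Gaussian density on $\mathbb{R}^d$, and
$\mu$ for the uniform probability measure on the unit sphere.

\subsection{A simple ReLU network}\label{sub:network}

Let $W\in\mathbb{R}^{d\times m}$ have independent $N(0,1/m)$ entries and
columns $W_{*i}$. The network with output weight
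$v\in\mathbb{R}^{m}$ computes
\[
f_v(x)=\sum_{i=1}^m v_i\,\phi(xW_{*i}).
\]

\subsection{Neural Tangent Kernel}\label{sub:ntk}

The gradients of $f_v(x)$ and $f_v(y)$ with respect to $v$ have the inner
product $\sum_i\phi(xW_{*i})\phi(yW_{*i})$, which tends to $k(x,y)$ in
probability as $m\to\infty$. For functions that are square integrable
under $p_X$, put
\[
\langle f,g\rangle=\int f(x)g(x)p_X(x)dx,
\qquad
Kf(x)=\int k(x,y)f(y)p_X(y)dy.
\]
To each symmetric $d\times d$ matrix $A$ we attach the function
\[
Q_A(x)=\frac{xAx^T}{|x|}.
\]
The linear map $A\mapsto Q_A$ is injective, because a symmetric matrix
is determined by its quadratic form.

The function $Q_A$ and all terms in Theorem~\ref{thm:expansion} extend
continuously by $0$ when an argument vanishes. The expansion then reads
$0=0$, so we assume $x,y\ne0$ from now on.

\section{Findings}\label{sec:findings}

We first state the two theorems, and then the two lemmas on which our
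proof rests. The main result is the following.

\begin{theorem}[\citealp{TTMMHN25}]\label{thm:expansion}
For $1\le l\le d$, $1\le\gamma\le d-1$, and $1\le\alpha<\beta\le d$, let
\begin{align*}
F_0(x)&=\frac{|x|}{\sqrt d},\qquad F_l(x)=x_l,\qquad
F_{\alpha\beta}(x)=\frac{\sqrt{d+2}\;x_\alpha x_\beta}{|x|},\\
F_\gamma(x)&=\sqrt{\frac{d+2}{2}}
\Biggl(\frac{x_\gamma^2}{|x|}-\frac{|x|}{d}
-\frac{1}{\sqrt d+1}\Bigl(\frac{x_d^2}{|x|}-\frac{|x|}{d}\Bigr)\Biggr),
\end{align*}
where the letter used as the index indicates the family. These functions
are orthonormal under $\langle\cdot,\cdot\rangle$, and
\begin{equation}\label{main}
\begin{split}
k(x,y)&=\frac{2d+1}{4\pi}F_0(x)F_0(y)+\frac14\sum_{l=1}^dF_l(x)F_l(y)\\
&\quad+\frac{1}{2\pi(d+2)}
\Biggl(\sum_{\gamma=1}^{d-1}F_\gamma(x)F_\gamma(y)
+\sum_{\alpha<\beta}F_{\alpha\beta}(x)F_{\alpha\beta}(y)\Biggr)\\
&\quad+r(x,y).
\end{split}
\end{equation}
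Here the series
\[
r(x,y)=\frac{1}{2\pi}\sum_{n=1}^\infty\binom{2n}{n}
\frac{(xy^T)^{2n+2}}{2^{2n}(2n+1)(2n+2)(|x||y|)^{2n+1}}
\]
is absolutely convergent at every $(x,y)$.
\end{theorem}

Subsection~\ref{proof1} contains the proof. Although \eqref{main} has a
remainder, the functions in it are exact eigenfunctions.

\begin{theorem}[\citealp{TTMMHN25}]\label{thm:eigen}
There are constants $\mu_0$ and $\mu_2$ such that $KF_0=\mu_0F_0$,
$KF_l=F_l/4$, and $Kf=\mu_2f$ for $f=F_\gamma,F_{\alpha\beta}$.
Further, for each integer $n\ge0$ there is $b_n>0$ such that
\[
\int_{|y|=1}(\bar{x}y^T)^{2n+2}f(y)\mu(dy)=b_nf(\bar{x})
\qquad(f=F_\gamma,F_{\alpha\beta}).
\]
\end{theorem}

This is proved in Subsection~\ref{proof2}. Our first lemma says that $k$
is a single ReLU averaged over a shift with the arcsine law.

\begin{lemma}\label{lem:shift}
We have $k(x,y)=|x||y|\kappa(\bar{x}\bar{y}^T)$, where
\[
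\kappa(t)=\frac{1}{2\pi}\int_{-1}^{t}\frac{t-s}{\sqrt{1-s^2}}\,ds .
\]
\end{lemma}

\begin{proof}
Let $t=\bar{x}\bar{y}^T=\cos\omega$. The standard Gaussian variables
$\bar{x}Z^T$ and $\bar{y}Z^T$ have correlation $t$, so their joint law is
that of
\[
\xi=R\cos\Theta,\qquad \eta=R\cos(\Theta-\omega),
\]
where $(R,\Theta)$ are the polar coordinates of a standard Gaussian
vector in the plane. Here $\E[R^2]=2$, and $\Theta$ is uniform and
independent of $R$. Now $\xi\eta=R^2(t-S)/2$ with
$S=-\cos(2\Theta-\omega)$. Since $(-\xi,-\eta)$ has the same law as
$(\xi,\eta)$, the identity \eqref{product} gives
\[
\frac{k(x,y)}{|x||y|}=\E[\phi(\xi)\phi(\eta)]
=\frac12\E[\phi(\xi\eta)]=\frac12\E[\phi(t-S)].
\]
This is $\kappa(t)$, because $2\Theta-\omega$ is uniform modulo $2\pi$
and so $S$ has the density $1/(\pi\sqrt{1-s^2})$ on $(-1,1)$.
\end{proof}

The second lemma describes how any kernel of this form acts on $Q_A$.

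\begin{lemma}\label{lem:symmetry}
Let $\psi$ be continuous on $[-1,1]$, and let $y$ be drawn from $p_X$ or
from $\mu$. Then, for every symmetric $A$ and every $x$,
\[
\E_y\bigl[|x||y|\psi(\bar{x}\bar{y}^T)\,Q_A(y)\bigr]
=a\,\trc(A)\,|x|+b\,Q_A(x),
\]
where $a=\E[\psi(\bar{y}_1)y_2^2]$ and
$b=\E[\psi(\bar{y}_1)(y_1^2-y_2^2)]$ (read $y_2=0$ if $d=1$).
\end{lemma}

\begin{proof}
For an orthogonal matrix $U$, the vector $yU$ has the same law as $y$.
Hence neither side changes when $(x,A)$ is replaced by $(xU,U^TAU)$, and
we may assume $\bar{x}=e_1$. The left side is then
\[
|x|\sum_{i,j}A_{ij}\,\E[\psi(\bar{y}_1)y_iy_j].
\]
By sign changes and permutations of $y_2,\ldots,y_d$, the expectation is
$0$ for $i\ne j$ and $a$ for $i=j\ge2$. It is $a+b$ for $i=j=1$.
The total is $a\,\trc(A)|x|+bA_{11}|x|$, and $A_{11}|x|=Q_A(x)$.
\end{proof}

\section{Relation Between the Present Proof and Earlier Ones}
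\label{sec:relation}

A proof of the two theorems has to supply a power series, an orthonormal
system, and the eigenfunction property. We take these in turn.

For the series, \cite{TTMMHN25} quote Lemma~2 of \cite{TIT23}. That lemma
starts from the closed form of $k$ \citep{ChoSaul,Tian}, rewrites it with
$\arcsin$, differentiates, expands, and integrates back. The closed form
needs its own derivation, by angular integration or by a differential
equation \citep{Tsuchida}. Another route uses Mehler's formula and the
Hermite coefficients of $\phi$ \citep{Daniely}. With \eqref{product}, the
kernel appears at once as an iterated integral of $(1-s^2)^{-1/2}$, so
only the last termwise integration remains. We share that step with
\cite{TIT23}. Polar coordinates for a Gaussian pair are classical; see
\cite{WellnerSmythe}, who compute $\E|\xi\eta|$ in three ways.

For the orthonormal system, \cite{TTMMHN25} check five pairs of subspaces
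by parity, center the functions $x_\gamma^2/|x|$, orthogonalize them
using the Gram matrix of a regular simplex, and verify that the kernel is
unchanged. They normalize with the values of $\E[x_1^4/|x|^2]$ and
$\E[x_1^2x_2^2/|x|^2]$. We observe that their basis is the image of the
standard basis of symmetric matrices under one reflection, of the kind
used by \cite{Householder}. The regrouping of the kernel is then
Parseval's identity, and no inner product between the quadratic functions
has to be evaluated as an integral.

For the eigenfunction property, \cite{TTMMHN25} reduce to a
two-dimensional sphere, condition on a latitude, and integrate along an
ellipse. The shortest alternative we know quotes the Funk--Hecke formula,
as \cite{Bach17} and \cite{Bietti19} do on the sphere and
\citet[Lemma~5.1]{Lobo26} do for Gaussian inputs. That route rests on the
theory of spherical harmonics, and the series and the explicit normalized
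basis must still be obtained separately. Lemma~\ref{lem:symmetry} is the
case of degrees $0$ and $2$ of the Funk--Hecke formula, where the direct
argument above suffices, and we use it for both theorems. Fixing a
constant by setting $y=x$ and counting dimensions is a device from the
usual proof of the addition theorem; see \citet[Chapter~2]{AtkinsonHan}.

\section{Implication for the Eigenvalues of NTK}

Lemma~\ref{lem:symmetry} also gives the exact values of $\mu_0$ and
$\mu_2$, for which \cite{TTMMHN25} state bounds. They are the squares of
constants computed by \cite{HTT25} for $d>2$. This section is not used in
the proofs of the theorems.

\begin{proposition}
For $d\ge2$ and $y$ drawn from $p_X$,
\[
\mu_0=\frac{d^2}{2\pi(\E|y|)^2},\qquad \mu_2=\frac{\mu_0}{(d+1)^2}.
\]
\end{proposition}

\begin{proof}
By Fubini's theorem, $K=L^2$ for the operator
$Lf(x)=\E_y[\phi(xy^T)f(y)]$. Lemma~\ref{lem:symmetry} with $\psi=\phi$,
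applied to $A=I$ and to traceless $A$, gives $\mu_0=(da+b)^2$ and
$\mu_2=b^2$. Since $|y|$ and $\bar{y}$ are independent,
\begin{align*}
\frac{a+b}{a}&=\frac{\E[\phi(y_1)y_1^2]}{\E[\phi(y_1)y_2^2]}=2,\\
da+b&=\E[\phi(\bar{y}_1)|y|^2]
=\frac{d\,\E[\phi(y_1)]}{\E|y|}=\frac{d}{\sqrt{2\pi}\,\E|y|}.
\end{align*}
The first line says $a=b$, so $da+b=(d+1)b$.
\end{proof}

\section{The proof of main results}\label{sec:proof}

We now derive the two theorems from Lemmas~\ref{lem:shift}
and~\ref{lem:symmetry}.

\subsection{Proof of Theorem~\ref{thm:expansion}}\label{proof1}

First, we expand the kernel. Split the integral of Lemma~\ref{lem:shift}
at $s=0$, and insert the binomial series
$(1-s^2)^{-1/2}=\sum_{n\ge0}\binom{2n}{n}2^{-2n}s^{2n}$ in the second
part:
\begin{align*}
2\pi\kappa(t)
&=1+\frac{\pi t}{2}+\int_0^{|t|}\frac{|t|-s}{\sqrt{1-s^2}}\,ds\\
&=1+\frac{\pi t}{2}
+\sum_{n=0}^\infty\binom{2n}{n}\frac{t^{2n+2}}{2^{2n}(2n+1)(2n+2)}.
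\end{align*}
The terms of the series are nonnegative and the integral is finite.
Monotone convergence therefore justifies the termwise integration and
gives absolute convergence on all of $[-1,1]$. Separating the term $n=0$,
we have
\begin{equation}\label{series}
k(x,y)=\frac{|x||y|}{2\pi}+\frac{xy^T}{4}
+\frac{(xy^T)^2}{4\pi|x||y|}+r(x,y).
\end{equation}

Next, we regroup the third term. Under the inner product $\trc(AB)$, the
symmetric matrices have the orthonormal basis
\[
D_i=e_i^Te_i\quad(1\le i\le d),\qquad
A_{\alpha\beta}=\frac{e_\alpha^Te_\beta+e_\beta^Te_\alpha}{\sqrt2}
\quad(\alpha<\beta).
\]
Let $A_0=I/\sqrt d$, and reflect this basis in the hyperplane orthogonal
to $C=D_d+A_0$. The reflection fixes each $A_{\alpha\beta}$, and it sends
$D_d$ to $-A_0$ because $D_d$ and $A_0$ have the same norm. For
$\gamma<d$, it sends $D_\gamma$ to
\[
A_\gamma=D_\gamma-\frac{2\,\trc(D_\gamma C)}{\trc(C^2)}\,C
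=D_\gamma-\frac{C}{\sqrt d+1}
=D_\gamma-\frac Id-\frac{D_d-I/d}{\sqrt d+1}.
\]
Hence $A_0$ and the set $\mathcal{B}=\{A_\gamma\}\cup\{A_{\alpha\beta}\}$
form an orthonormal basis. The $(d-1)(d+2)/2$ members of $\mathcal{B}$
are traceless, being orthogonal to $A_0$. By the definitions,
\begin{equation}\label{FQ}
F_0=Q_{A_0},\qquad
F_\gamma=\sqrt{\frac{d+2}{2}}\,Q_{A_\gamma},\qquad
F_{\alpha\beta}=\sqrt{\frac{d+2}{2}}\,Q_{A_{\alpha\beta}}.
\end{equation}
Since $Q_A(x)$ is the inner product of $A$ with $x^Tx/|x|$, Parseval's
identity for $x^Tx/|x|$ and $y^Ty/|y|$ reads
\begin{equation}\label{parseval}
\frac{(xy^T)^2}{|x||y|}
=F_0(x)F_0(y)+\sum_{B\in\mathcal{B}}Q_B(x)Q_B(y).
\end{equation}
Substituting this and $|x||y|=dF_0(x)F_0(y)$ into \eqref{series}, and
using \eqref{FQ}, we obtain \eqref{main}.

Finally, we show orthonormality. From $\E[x^Tx]=I$, the $F_l$ are
orthonormal and $\langle F_0,F_0\rangle=1$. The $F_l$ are odd, so they
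are orthogonal to the other functions, which are even. This settles
$d=1$, where $\mathcal{B}$ is empty. For $d\ge2$, take
$A\in\mathcal{B}$, multiply \eqref{parseval} by $Q_A(y)$, and average
over $y$ drawn from $p_X$. Lemma~\ref{lem:symmetry} with $\psi(t)=t^2$
gives
\[
b\,Q_A=\langle F_0,Q_A\rangle F_0
+\sum_{B\in\mathcal{B}}\langle Q_B,Q_A\rangle Q_B,
\]
with $b$ independent of $A$. As $A\mapsto Q_A$ is injective, $F_0$ and
the $Q_B$ are linearly independent. Comparing coefficients,
\[
\langle F_0,Q_A\rangle=0,\qquad
\langle Q_B,Q_A\rangle=b\,\delta_{AB}.
\]
To find $b$, put $y=x$ in \eqref{parseval} and average over $x$:
\[
d=1+\frac{(d-1)(d+2)}{2}\,b .
\]
Thus $b=2/(d+2)$, and \eqref{FQ} shows that the system is orthonormal.
\qed

\subsection{Proof of Theorem~\ref{thm:eigen}}\label{proof2}

Apply Lemma~\ref{lem:symmetry} with $\psi=\kappa$ and $y$ drawn from
$p_X$. Since $Q_I(x)=|x|$, we get $KF_0=(da+b)F_0$. We also get
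$KQ_A=bQ_A$ for every traceless $A$, which covers $F_\gamma$ and
$F_{\alpha\beta}$ by \eqref{FQ}. By \eqref{series}, $k(x,y)-xy^T/4$ is
even in $y$, so $KF_l(x)=\E_y[xy^Ty_l]/4=x_l/4$.

The last assertion is vacuous for $d=1$. For $d\ge2$, it is
Lemma~\ref{lem:symmetry} at the point $\bar{x}$, with $A$ traceless,
$\psi(t)=t^{2n+2}$, and $y$ drawn from $\mu$. Exchanging $y_1$ and $y_2$
in the formula for the constant gives
$2b_n=\E[(y_1^{2n+2}-y_2^{2n+2})(y_1^2-y_2^2)]>0$.
\qed

\begin{thebibliography}{99}

\bibitem[Atkinson and Han(2012)]{AtkinsonHan}
Atkinson, K., Han, W., 2012.
Spherical Harmonics and Approximations on the Unit Sphere: An
Introduction. Lecture Notes in Mathematics 2044, Springer.

\bibitem[Bach(2017)]{Bach17}
Bach, F., 2017.
Breaking the curse of dimensionality with convex neural networks.
Journal of Machine Learning Research 18(19), 1--53.

\bibitem[Bietti and Mairal(2019)]{Bietti19}
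Bietti, A., Mairal, J., 2019.
On the inductive bias of neural tangent kernels.
Advances in Neural Information Processing Systems 32.

\bibitem[Cho and Saul(2009)]{ChoSaul}
Cho, Y., Saul, L.K., 2009.
Kernel methods for deep learning.
Advances in Neural Information Processing Systems 22.

\bibitem[Daniely et al.(2016)]{Daniely}
Daniely, A., Frostig, R., Singer, Y., 2016.
Toward deeper understanding of neural networks: The power of
initialization and a dual view on expressivity.
Advances in Neural Information Processing Systems 29.

\bibitem[Ho et al.(2025)]{HTT25}
Ho, K.L.K., Takeishi, Y., Takeuchi, J., 2025.
Approximating simple ReLU networks based on spectral decomposition of
Fisher information. arXiv:2505.17907.

\bibitem[Householder(1958)]{Householder}
Householder, A.S., 1958.
Unitary triangularization of a nonsymmetric matrix.
Journal of the ACM 5, 339--342.

\bibitem[Jacot et al.(2018)]{Jacot}
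Jacot, A., Gabriel, F., Hongler, C., 2018.
Neural tangent kernel: Convergence and generalization in neural networks.
Advances in Neural Information Processing Systems 31.

\bibitem[Lobo et al.(2026)]{Lobo26}
Lobo, J., Loureiro, B., Tran-Than, L., Liu, F., 2026.
How does feature learning reshape the function space? arXiv:2605.17718.

\bibitem[Takeishi et al.(2023)]{TIT23}
Takeishi, Y., Iida, M., Takeuchi, J., 2023.
Approximate spectral decomposition of Fisher information matrix for
simple ReLU networks. Neural Networks 164. arXiv:2111.15256.

\bibitem[Takeuchi et al.(2025)]{TTMMHN25}
Takeuchi, J., Takeishi, Y., Murata, N., Mimura, K., Ho, K.L.K.,
Nagaoka, H., 2025.
Neural tangent kernels and Fisher information matrices for simple ReLU
networks with random hidden weights. arXiv:2507.18555.

\bibitem[Tian(2017)]{Tian}
Tian, Y., 2017.
An analytical formula of population gradient for two-layered ReLU network
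and its applications in convergence and critical point analysis.
Proceedings of the 34th International Conference on Machine Learning.

\bibitem[Tsuchida et al.(2018)]{Tsuchida}
Tsuchida, R., Roosta-Khorasani, F., Gallagher, M., 2018.
Invariance of weight distributions in rectified MLPs.
Proceedings of the 35th International Conference on Machine Learning.
arXiv:1711.09090.

\bibitem[Wellner and Smythe(2002)]{WellnerSmythe}
Wellner, J.A., Smythe, R.T., 2002.
Computing the covariance of two Brownian area integrals.
Statistica Neerlandica 56.

\end{thebibliography}

\end{document}
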